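\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\it Definition}
\newtheorem{example}{\bf Example}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bg}{\boldsymbol{g}}

\begin{document}

\title{Distributed Capacity of A Finite Additive Multiple Access Channel with Arbitrary Codes and Many Interfering Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a distributed multiple access system, every transmitter selects one of several coding options on its own, and the receiver either delivers a message or declares a collision. The existing capacity theorem for this model assumes i.i.d.\ random codes. We characterize the capacity region over all codes, in the limit of many users, under two assumptions. The channel adds its inputs and a memoryless noise in a finite commutative monoid. A decoding requirement that tolerates an interfering option must tolerate any number of users of that option. For a fixed channel and fixed requirements, no code for $K$ users exceeds the rates of coset codes by more than $O(K^{-c})$, for some $c>0$. If all subgroups of the monoid have exponent at most two, every $c<1$ is admissible, and $c>1$ is impossible in general. The limiting region has a single-letter formula when the monoid has no nontrivial subgroup. For linear channels over a prime field, it is exactly the region of linear codes. The converse rests on an inverse theorem for the entropy of a sum of many independent random variables, derived from the polynomial Freiman--Ruzsa theorem.
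\end{abstract}

\section{Introduction}

A multiple access coding theorem usually starts from a fixed list of users who agree on their rates and codebooks. A packet network has no such list. Its protocol publishes a menu of transmission options, each station picks from the menu when it has traffic, and nobody knows how many stations have made the same choice. What the protocol can offer is a set of guarantees, for instance that a packet sent with one option is delivered however heavily certain other options are loaded. The basic question is which rates are compatible with a given set of guarantees.

Coding with individually chosen options and collision detection was developed in \cite{LE12}\cite{WL12}\cite{Luo15}, and was combined with a common time sharing sequence in \cite{FK13}. Tang, Heydaryan and Luo \cite{THL18} defined the distributed capacity of this model and stated a converse. That converse, like the one of Bandemer, El Gamal and Kim \cite{BEK15}, concerns i.i.d.\ random codebooks. Baccelli, El Gamal and Tse \cite{BET11} allow deterministic codes on Gaussian channels, but with more than two users they assume that the codes jointly achieve multiple access capacity. These restrictions matter, because the sum of words from one linear or lattice code can be much less harmful than the sum of independent random codewords \cite{KM79}\cite{BPT10}. Without any restriction, the problem contains the interference channel, whose sum capacity can be uncomputable even in the scalar Gaussian case \cite{Wyd27}.

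In this paper, we leave the codes unrestricted and require the guarantees to hold for any number of interfering users. We obtain three results for finite additive channels. First, the capacity region with $K$ users converges, at a polynomial speed in $K$, to the region of a class of coset codes. Second, the algebra of the channel determines which codes are needed. If the channel alphabet has no nontrivial subgroup, as in the collision channel, i.i.d.\ codes with a common schedule are optimal in the limit. On linear channels over a prime field, linear codes are optimal in the limit. On every noiseless additive channel with unrestricted inputs and a nontrivial subgroup, symbol-by-symbol schemes can lose an unbounded factor. Third, we prove the inverse theorem for entropy on which the converse rests, with the optimal exponent for $\F_2^n$. Its proof uses the theorems of Gowers, Green, Manners and Tao \cite{GGMT1}\cite{GGMT2}, and an idea of Cohen \cite{Coh25}.

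The results do not cover real-valued channels, or guarantees that tolerate only a bounded number of undecoded users. When the alphabet has nontrivial subgroups, our formula involves a union over block lengths, for which we give no bound.

\section{Multiple Access with Many Interfering Users}
\label{SecModel}

Consider $K$ users and one receiver, communicating in a slot of $N$ symbols. Logarithms are natural. Let $(A,+)$ be a finite commutative monoid with identity $0$. The protocol has $M$ options. Option $g$ has a rate $r_g\ge0$ and a nonempty input alphabet $\mathcal X_g\subseteq A$. Each user either idles and sends $0$, or chooses an option. The vector of choices is denoted by $\bg$. The channel is
\begin{equation}
Y=\phi_s(X_1+\dots+X_K)+Z_s .
\label{Channel}
\end{equation}
The state $s$ belongs to a finite set and is constant during the slot. It corresponds to the virtual interfering user of \cite{Luo15}\cite{THL18}. The map $\phi_s:A\to A$ is a homomorphism, and the noise $Z_s\in A$ is i.i.d.\ in time and independent of the inputs. Operations on words are coordinatewise. The receiver knows neither $\bg$ nor $s$.

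Model (\ref{Channel}) includes the OR channel, saturating adders, and the collision channel, in which any two non-idle symbols sum to a collision symbol. It also includes linear channels over finite fields with additive noise. Gains that depend on both the option and the state are obtained by giving each option its own factor in a product monoid.

User $k$ holds, for each option $g$, a codebook of $\lfloor e^{Nr_g}\rfloor$ words in $\mathcal X_g^N$. The codebooks are arbitrary and are known to the receiver. They may differ between users, may be designed jointly for the given $K$ and channel, and may be random with any joint distribution.

A \emph{requirement} is a triple $(D,S,s)$. Here $D=(g_1,\dots,g_d)$ is a list of options with repetitions allowed, $S$ is a set of options, and $s$ is a state. Distinct users $k_1,\dots,k_d$ \emph{match} the requirement if the state is $s$, each user $k_i$ chooses $g_i$, and every other user idles or chooses an option in $S$. A \emph{rule} is a finite set of requirements. The operation region $\bR_k$ consists of the pairs $(\bg,s)$ for which user $k$ belongs to a matching list.

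For each user, the receiver outputs an option and message pair or reports collision. As in \cite[Eq.~(1)]{THL18}, a collision report is permitted but not enforced outside the operation region. Precisely, the receiver errs for user $k$ in two cases: it outputs a pair that the user did not send, or it reports collision although $(\bg,s)\in\bR_k$ and the user's option has positive rate.

\begin{definition}
A rate vector $\br=(r_1,\dots,r_M)$ is achievable with $K$ users if there are codebooks and receivers whose error probability, under independent uniform messages, tends to zero as $N\to\infty$ for all $k$, $\bg$ and $s$. The closure of the set of such vectors is denoted by $\bC_K$.
\end{definition}

We next describe the codes that turn out to be optimal. Since $A$ is finite, we can fix an integer $q\ge2$ such that $qa$ is idempotent for every $a\in A$. For an idempotent $e=e+e$ of $A^n$, let
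\[
G_e=\{a\in A^n:\ a+e=a,\ \text{and } a+b=e \text{ for some } b\in A^n\}.
\]
This is an abelian group with identity $e$, and its exponent divides $q$. Inverses are always taken in the relevant $G_e$. A \emph{subgroup} of $A^n$ means a subgroup of some $G_e$. We write $U_V$ for a uniform element of a subgroup $V$, independent of all other variables.

\begin{definition}
A coset scheme of length $n$ assigns to each option $g$ an idempotent $e_g\in A^n$, a subgroup $V_g\le G_{e_g}$, and a distribution $P_g$ on $\{x\in\mathcal X_g^n: x+e_g\in G_{e_g}\}$.
\end{definition}

Given a coset scheme and a requirement $(D,S,s)$, take independent $X_i\sim P_{g_i}$ for $i=1,\dots,d$. Let $\Omega_i=X_i+V_{g_i}$ be the coset determined by $X_i$, and let
\begin{equation}
Y^*=\phi_s\Bigl(\sum_{i=1}^d X_i+\sum_{h\in S}U_h\Bigr)+Z_s^n ,
\label{Ystar}
\end{equation}
where the $U_h=U_{V_h}$ are independent. For $J\subseteq\{1,\dots,d\}$ with complement $\bar J$, write $r(J)=\sum_{i\in J}r_{g_i}$. Let $\bC^*$ be the closure of the set of $\br\ge0$ for which some coset scheme, of some length $n$, satisfies
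\begin{equation}
r(J)\le \frac1n I(X_J;Y^*\mid X_{\bar J},\Omega_J)
\quad\text{for every requirement and every } J .
\label{Region}
\end{equation}
The number of users does not appear in this region. All users of an interfering option $h$ are represented by the single variable $U_h$.

\begin{theorem}\label{ThmCapacity}
Fix a channel (\ref{Channel}), the option alphabets, and a rule. Then $\bC^*\subseteq\bC_K$ for every $K$. Conversely, there are constants $c,C,K_0>0$ such that, for $K\ge K_0$,
\begin{equation}
\br\in\bC_K\quad\Longrightarrow\quad \bigl(\max\{r_g-CK^{-c},0\}\bigr)_{g=1}^M\in\bC^* .
\label{Gap}
\end{equation}
In particular, $\bigcap_K\bC_K=\bC^*$. If every subgroup of $A$ has exponent at most two, then (\ref{Gap}) holds for every $c<1$, with $C$ and $K_0$ depending on $c$.
\end{theorem}

Theorem \ref{ThmCapacity} is proved in Appendix \ref{AppCapacity}. We call $\bC^*$ the \emph{many-user distributed capacity} of the rule.

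The exponent cannot exceed one in general. Take the noiseless XOR channel with one option, and the requirement $D=(1)$, $S=\{1\}$. Every active user must then be decoded, so $\bC_K=[0,(\log2)/K]$ and $\bC^*=\{0\}$.

\section{Scheduling and Linear Coding}
\label{SecCases}

In this section, we evaluate $\bC^*$ for two classes of channels. The first contains the OR channel, saturating adders and the collision channel, with any additive noise.

\begin{corollary}\label{CorSchedule}
Assume that all subgroups of $A$ are trivial. Then $\br\ge0$ belongs to $\bC^*$ if and only if there are a finite random variable $Q$, idempotents $e_g(Q)\in A$, and distributions $P_g(\cdot|Q)$ on $\{x\in\mathcal X_g:x+e_g(Q)=e_g(Q)\}$ such that
\[
r(J)\le I\Bigl(X_J;\ \phi_s\Bigl(\sum_{i=1}^dX_i+\sum_{h\in S}e_h(Q)\Bigr)+Z_s\Bigm| X_{\bar J},Q\Bigr)
\]
for every requirement and every $J$. Here the $X_i\sim P_{g_i}(\cdot|Q)$ are independent given $Q$. The number of values of $Q$ need not exceed the number of inequalities plus one.
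\end{corollary}

On these channels, the i.i.d.\ codes of \cite{THL18} attain the many-user capacity once a common schedule is added. The second class behaves differently.

\begin{corollary}\label{CorLinear}
Assume that $A$ is a group and that each $\mathcal X_g$ is a subgroup. For $V\le A^n$, let $f_s(V)=H(\phi_s(U_V)+Z_s^n)$. Then $\bC^*$ is the closure of the set of $\br\ge0$ for which there are $n$ and subgroups $V_g\le\mathcal X_g^n$ with
\[
r(J)\le\frac1n\bigl[f_s(V_J+V_S)-f_s(V_S)\bigr]
\]
for every requirement and every $J$, where $V_J=\sum_{i\in J}V_{g_i}$ and $V_S=\sum_{h\in S}V_h$.
\end{corollary}

\begin{example}
Consider the noiseless adder over $\F_p$, with $p$ prime and all inputs allowed. Let the options be the vertices of a graph, and require that a single user of any option be decoded in the presence of any number of users of adjacent options. With uniform inputs, the region of \cite{THL18} bounds the total rate of the active users by $\log p$. The common rate then vanishes as $K$ grows, if the graph has an edge.

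In Corollary \ref{CorLinear}, $f_s(V)=(\log p)\dim V$. We may shrink each $V_g$ until it meets its interference trivially and all dimensions agree. The largest common rate in $\bC^*$ is therefore $(\log p)/\mathcal H$, where
\[
\mathcal H=\inf\Bigl\{\frac nm:\ V_g\le\F_p^n,\ \dim V_g=m,\ V_g\cap\sum_{h\sim g}V_h=\{0\}\text{ for all }g\Bigr\}.
\]
This is the fractional Haemers bound of the complementary graph \cite{BC19}. It is known to describe the best linear schemes for index coding and topological interference management \cite{Jaf14}. In index coding, nonlinear codes can be much better than linear ones \cite{BKL11}. In the present problem, the linear value is the capacity over all codes.
\end{example}

Call a coset scheme \emph{letterwise} if every $V_g$ is a product $\prod_tV_{g,t}$ of subgroups of $A$. This class contains all schedules, and it is optimal under the assumption of Corollary \ref{CorSchedule}. For noiseless channels with unrestricted inputs, that assumption is also necessary for letterwise schemes to be optimal for all rules.

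\begin{theorem}\label{ThmGap}
Let $Y=X_1+\dots+X_K$ and $\mathcal X_g=A$, and assume that $A$ has a nontrivial subgroup. For infinitely many $M$, there is a rule with $M$ options for which $\bC^*$ contains a common rate $\Omega(1/\log M)$, while letterwise schemes satisfy (\ref{Region}) only with common rate $O(M^{-1/2})$. The constants depend only on $A$.
\end{theorem}

The two corollaries and Theorem \ref{ThmGap} are proved in Appendix \ref{AppCases}.

\section{Interference from A Finite Number of Users}
\label{SecInverse}

If the codeword length were fixed and the number of users tended to infinity, subgroups would appear through the classical convergence of convolution powers to Haar measure \cite{KI40}. In the definition of $\bC_K$, the limits are taken in the opposite order. The number of users is then far too small to fill the group generated by a codebook. The next theorem finds a suitable subgroup nevertheless, with a relative error that does not depend on the size of the group.

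\begin{theorem}\label{ThmInverse}
For every integer $q\ge2$, there are $c,C>0$ with the following property. Let $G$ be a finite abelian group whose exponent divides $q$. Let $(X_i,T_i)$, $i=1,\dots,L$, be independent pairs of finitely valued random variables with $X_i\in G$. Then there is a subgroup $V\le G$ such that
\begin{equation}
\frac1L\sum_{i=1}^L H(X_i+V\mid T_i)
+I\Bigl(U_V;\ U_V+\sum_{i=1}^LX_i\Bigm|T_1,\dots,T_L\Bigr)\le CL^{-c}\log|G| ,
\label{Inverse}
\end{equation}
where $X_i+V$ denotes the coset of $X_i$. For $q=2$, every $c<1$ is admissible, with $C$ depending on $c$.
\end{theorem}

The first term says that a typical summand is nearly confined to one coset of $V$. The second says that the sum is nearly invariant under $V$. The summands need not have the same distribution.

No $c>1$ is admissible. To see this, take $G=\F_2$, and let $X_i$ be uniform with probability $1/L$ and zero otherwise, with $T_i$ revealing the case. The two subgroups give $(\log 2)/L$ and $(1-1/L)^L\log2$ on the left side of (\ref{Inverse}).

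Theorem \ref{ThmInverse} is proved in Appendix \ref{AppInverse}. Its conclusion is analogous to Hochman's inverse theorem on the real line \cite{Hoc14}. The theorems of \cite{GGMT1}\cite{GGMT2}, which build on the entropy sumset theory of \cite{Tao10}, find a subgroup when one addition barely increases entropy. Theorem \ref{ThmInverse} has no such hypothesis. For $q=2$ we also use the transforms of Ar\i kan \cite{Ari09} and the endgame argument of \cite{GGMT1}. Part (a) of Lemma \ref{LemRates} below is, for $q=2$, a variant of Cohen's theorem on sets of moderate doubling \cite{Coh25}, where that endgame is applied at an extremal doubling ratio. We apply this idea also to the distance from uniformity, and combine the two estimates by merging the summands in pairs.

\appendices

\section{Proof of Theorem \ref{ThmCapacity}}
\label{AppCapacity}

\subsection{Achievability}

Fix $K$, a coset scheme of length $n$, a vector $\br$ satisfying (\ref{Region}), and $0<\epsilon<1$. We show that $(1-\epsilon)\br$ is achievable. Divide the slot into blocks of length $n$, and ignore the fewer than $n$ remaining symbols.

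For each user, option $g$ and block, draw independently a coset with the law of $X+V_g$, where $X\sim P_g$. Given these cosets, draw all blocks of all codewords independently from $P_g$ conditioned on the assigned coset.

A \emph{hypothesis} consists of a requirement $(D,S,s)$, a vector $\bg$, and a matching list of users. The number of hypotheses does not depend on $N$. For each hypothesis, the receiver forms a word $\tilde Y$ by adding
\[
\phi_s\Bigl(\sum_{h\in S}U_h+\sum_k(-c_k)\Bigr)
\]
to each output block. The $U_h$ are generated afresh by the receiver. The index $k$ runs over the hypothesized active users outside the list, and $c_k$ is a representative of the coset assigned to user $k$ in that block.

Suppose that the hypothesis is true, and that such a user has option $h$ and sends the block $x$. Then $x+(-c_k)\in V_h$, and this term is absorbed by $U_h$. Hence the blocks of $\tilde Y$, together with the blocks and cosets of the listed users, are i.i.d.\ with the law in (\ref{Ystar}).

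The receiver accepts a message tuple, with codewords $x_1,\dots,x_d$ and assigned cosets $\omega_1,\dots,\omega_d$, if
\begin{equation}
\prod_{\text{blocks}}\frac{P(\tilde y\mid x_1,\dots,x_d)}{P(\tilde y\mid x_{\bar J},\omega_J)}>e^{N(1-\epsilon/2)r(J)}
\quad\text{for all $J$ with } r(J)>0 .
\label{Test}
\end{equation}
The probabilities are those of (\ref{Ystar}), and $0/0=0$. For each user, the receiver outputs an option and message pair of positive rate that occurs for this user in an accepted tuple. If there is none, it reports collision. Under a true hypothesis, the transmitted tuple is accepted with probability tending to one, by (\ref{Region}) and the law of large numbers.

Now take any actual choices, messages and state, and any hypothesis. For a candidate tuple, let $J$ be the set of positions whose pair was not sent by the corresponding user. The tuple can cause a wrong output only if $r(J)>0$. Given the cosets, the codewords in $J$ are independent of each other and of $(\tilde Y,x_{\bar J})$. The product in (\ref{Test}) therefore has mean at most one. There are at most $e^{N(1-\epsilon)r(J)}$ tuples with this $J$. By Markov's inequality, the probability that one of them is accepted is at most $e^{-N\epsilon r(J)/2}$. A union bound over $J$ and the hypotheses proves $\bC^*\subseteq\bC_K$.

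\subsection{Converse}

Let $\br$ be achievable with $K$ users, where $K$ is large. There are finitely many error criteria, so we may fix the codebooks and the receiver's randomness in such a way that all error probabilities still vanish. Constants in $O(\cdot)$ do not depend on $K$, $N$, $\br$ or the codes. Let $c<1$ be admissible in Theorem \ref{ThmInverse} for the groups $G_e$. These groups are products of subgroups of $A$. Under the last assumption of Theorem \ref{ThmCapacity}, we may therefore take any $c<1$.

\emph{Step I: Constructing a coset scheme.} Choose $M$ disjoint pools of $L=\lfloor K/M\rfloor$ users. For user $k$ in pool $g$, let $W_k$ be its codeword for option $g$ under a uniform message. Put $\gamma=8(\log L)/L$. Call $a\in A$ \emph{frequent} for $(g,t)$ if
\[
\frac1L\sum_{k\in\text{pool }g}\Pr\{W_{k,t}=a\}\ge\gamma ,
\]
and \emph{rare} otherwise. For large $L$, some symbol $b_{g,t}$ is frequent. Let $e_{g,t}$ be $q$ times the sum of the frequent symbols. Then $e_g\in A^N$ is idempotent, and $a+e_{g,t}\in G_{e_{g,t}}$ for every frequent $a$.

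Obtain $\tilde W_k$ from $W_k$ by replacing each rare symbol by $b_{g,t}$. Let $T_k$ record the positions and values of the replaced symbols. Given $T_k$, the words $W_k$ and $\tilde W_k$ determine each other. Moreover, $\tilde W_k+e_g\in G_{e_g}$ and
\begin{equation}
W_k+e_g=(\tilde W_k+e_g)+F_k ,
\label{Rare}
\end{equation}
where $F_k$ is a function of $T_k$. Indeed, take $F_{k,t}=W_{k,t}+(-(b_{g,t}+e_{g,t}))$ at a replaced position, and $F_{k,t}=0$ elsewhere.

Write $\Sigma_g=\sum_k W_k$ and $\tilde\Sigma_g=\sum_k(\tilde W_k+e_g)$, with sums over pool $g$. Theorem \ref{ThmInverse} gives $V_g\le G_{e_g}$ such that
\begin{equation}
\frac1L\sum_kH(\tilde W_k+V_g\mid T_k)+I\bigl(U_g;U_g+\tilde\Sigma_g\mid (T_k)_k\bigr)=N\,O(L^{-c}).
\label{Pool}
\end{equation}
Let $P_g$ be the law of $\tilde W_k$ for a uniformly chosen $k$ in pool $g$. This defines one coset scheme of length $N$, which we use for all requirements.

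\emph{Step II: Applying Fano's inequality.} Fix a requirement and a set $J$. Assume first that no entry of $D$ belongs to $S$. Choose $\Theta_i$ uniformly in pool $g_i$, independently for $i=1,\dots,d$. Given these choices, let $(X_i^0,X_i,T_i')$ be independent copies of $(W_{\Theta_i},\tilde W_{\Theta_i},T_{\Theta_i})$. Thus the $X_i\sim P_{g_i}$ are independent. Define
\begin{align*}
Y_0&=\phi_s\Bigl(\sum_iX_i^0+\sum_{h\in S}\Sigma_h\Bigr)+Z_s^N, &
Y_1&=\phi_s\Bigl(\sum_iX_i+\sum_{h\in S}(\Sigma_h+e_h)\Bigr)+Z_s^N,\\
Y_2&=\phi_s\Bigl(\sum_iX_i+\sum_{h\in S}\tilde\Sigma_h\Bigr)+Z_s^N, &
Y_3&=Y_2+\phi_s\Bigl(\sum_{h\in S}U_h\Bigr).
\end{align*}
With probability at least $1-d^2/L$, the $\Theta_i$ are distinct. In that case $Y_0$ is the output of a configuration in which these users match the requirement. Fano's inequality and $H(Y_0)\le N\log|A|$ give, for large $N$,
\begin{equation}
Nr(J)\le I(X_J^0;Y_0\mid X^0_{\bar J},\Theta)+N\,O(1/L).
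\label{Fano}
\end{equation}

\emph{Step III: Removing rare symbols.} At time $t$, the number of users in pool $h$ that send a given frequent symbol has mean at least $8\log L$. By the Chernoff bound, it is less than $q$ with probability at most $1/L$, for large $L$. If every frequent symbol occurs at least $q$ times, then $\Sigma_{h,t}+e_{h,t}=\Sigma_{h,t}$. Also, $X^0_{i,t}\ne X_{i,t}$ with probability at most $|A|\gamma$. Hence $Y_0$ and $Y_1$ differ at each position with probability $O(\gamma)$. It follows, coordinate by coordinate, that $H(Y_0|Y_1)$ and each $H(T_i')$ are $N\,O(\gamma\log(1/\gamma))=N\,O(L^{-c})$.

Let $T$ collect $\Theta$, all $T_i'$, and the records $T_k$ of the pools in $S$. Revealing $T$ in (\ref{Fano}) costs at most $\sum_{i\in J}H(T'_i)$, since the other records are independent of $(X^0_J,T'_J)$ given $(X^0_{\bar J},\Theta)$. By (\ref{Rare}), $Y_1$ is a function of $(Y_2,T)$. Therefore
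\begin{equation}
Nr(J)\le I(X_J;Y_2\mid X_{\bar J},T)+N\,O(L^{-c}).
\label{Clean}
\end{equation}

\emph{Step IV: Replacing the pools by subgroups.} Let $U=(U_h)_{h\in S}$. Since $\tilde\Sigma_h$ and $U_h$ lie in the same group, $Y_2$ is a function of $(Y_3,U)$. As $U$ is independent of the $X_i$ and $T$,
\[
I(X_J;Y_2\mid X_{\bar J},T)\le I(X_J;Y_3\mid X_{\bar J},T)+I(U;Y_3\mid X_1,\dots,X_d,T).
\]
By data processing and the independence of the pools, the last term is at most $\sum_{h\in S}I(U_h;U_h+\tilde\Sigma_h|T)$. This is $N\,O(L^{-c})$ by (\ref{Pool}).

Next, $Y_3=Y^*+\phi_s(\sum_{h\in S}\tilde\Sigma_h)$, and the pools in $S$ are independent of $(\Theta,T',X_1,\dots,X_d,Y^*)$. Consequently,
\begin{align*}
I(X_J;Y_3\mid X_{\bar J},T)&\le I(X_J;Y^*\mid X_{\bar J},\Theta,T')\\
&\le\sum_{i\in J}H(\Omega_i\mid\Theta_i,T_i')+I(X_J;Y^*\mid X_{\bar J},\Omega_J,\Theta,T')\\
&\le N\,O(L^{-c})+I(X_J;Y^*\mid X_{\bar J},\Omega_J).
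\end{align*}
The last line uses (\ref{Pool}) and the Markov chain $(\Theta,T')-(X_1,\dots,X_d)-Y^*$. With (\ref{Clean}), we obtain
\begin{equation}
r(J)\le\frac1NI(X_J;Y^*\mid X_{\bar J},\Omega_J)+O(L^{-c}).
\label{Final}
\end{equation}

\emph{Step V: General requirements.} Suppose that an entry $g$ of $D$ belongs to $S$. Activate one user for each entry of $D$, and let all other users choose $g$. Every user of option $g$ then belongs to a matching list, so $r_g\le(\log|A|)/(K-d)$.

Let $D'$ be obtained by deleting all entries that belong to $S$. Steps II--IV apply to $D'$, because for $L\ge d$ the active pools supply users for the deleted entries. For a deleted position $i$, knowledge of $X_i$ allows it to be cancelled from $Y^*$ by adding $\phi_s(-(X_i+e_{g_i}))$. Thus (\ref{Final}) holds for $D$ whenever $J$ contains no deleted position.

Choose $\delta=CK^{-c}$ larger than $(\log|A|)/(K-d)$ and the error term in (\ref{Final}), for all requirements. Given $J$, let $J'=\{i\in J:r_{g_i}>\delta\}$, which contains no deleted position. By (\ref{Final}), $\sum_{i\in J}\max\{r_{g_i}-\delta,0\}$ is at most the right side of (\ref{Region}) for $J'$. That right side is nondecreasing in the set, by the chain rule, since the $\Omega_i$ are functions of the $X_i$. This proves (\ref{Gap}) for achievable $\br$, and by closure for all $\br\in\bC_K$. \hfill$\blacksquare$

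\section{Proofs of Corollaries \ref{CorSchedule}, \ref{CorLinear} and Theorem \ref{ThmGap}}
\label{AppCases}

\begin{IEEEproof}[Proof of Corollary \ref{CorSchedule}]
Here $G_e=\{e\}$, so $U_h=e_h$ and the $\Omega_i$ are constant. The channel (\ref{Ystar}) is memoryless, and hence
\[
I(X_J;Y^*\mid X_{\bar J})\le\sum_tI(X_{J,t};Y^*_t\mid X_{\bar J,t}).
\]
Taking $Q$ to be a uniform time index gives the stated inequalities. Conversely, product schemes realize every $Q$ with rational probabilities. The vectors of right sides form the convex hull of a compact set. This gives closedness, and Carath\'eodory's theorem gives the bound on $Q$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{CorLinear}]
Replace each $V_g$ by $V_g\cap\mathcal X_g^n$. The partition of $\mathcal X_g^n$ into cosets does not change, and the old output is a degraded version of the new one. We may therefore assume $V_g\le\mathcal X_g^n$. Given $(X_{\bar J},\Omega_J)$, the sum $\sum_iX_i$ lies in a known coset of $V_J$. Adding an independent $\phi_s(U_{V_J})$ cannot reduce entropy, so $H(Y^*|X_{\bar J},\Omega_J)\le f_s(V_J+V_S)$. Equality holds when each $P_g$ is uniform on $V_g$. Finally, $H(Y^*|X_1,\dots,X_d)=f_s(V_S)$.
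\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{ThmGap}]
We use a directed form of the graphs of Peeters \cite{Pee96}. Identify a subgroup of $A$ of prime order $p$ with $\F_p$. For $m\ge2$, let the options be the pairs $(u,w)\in\F_p^m\times\F_p^m$ with $u\cdot w=1$. Their number is $M=(p^m-1)p^{m-1}\ge p^{2m-2}$. Require that a single user of $(u,w)$ be decoded in the presence of all options $(u',w')$ with $u'\cdot w=0$.

Take $V_{(u,w)}=\F_pu$ with the uniform distribution. The inner product of $Y^*$ with $w$ recovers the transmitted multiple of $u$. Hence $\bC^*$ contains the common rate $(\log p)/m\ge(\log p)^2/\log M$.

In a letterwise scheme of length $n$, the information in (\ref{Region}) for option $g$ is at most $\sum_tI(X_t;Y_t^*|X_t+V_{g,t})$. The term at $t$ is at most $\log|A|$. It is zero if an interfering option $h$ has $V_{h,t}=V_{g,t}$.

Fix $t$ and a subgroup $V$ of $A$. Consider the options with $V_{g,t}=V$ and a nonzero term at $t$. Let $P$ and $P'$ be the sets of their first and second components. Then $u\cdot w\ne0$ on $P\times P'$. For a nontrivial character $\chi$ of $\F_p$, this gives
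\[
|P||P'|=\Bigl|\sum_{a\ne0}\ \sum_{u\in P,\,w\in P'}\chi(a\,u\cdot w)\Bigr|\le p\sqrt{p^m|P||P'|},
\]
by the Cauchy--Schwarz inequality and Parseval's identity. So there are at most $p^{m+2}\le p^3\sqrt M$ such options. Summing over $V$ and $t$, a common rate $r$ satisfies $Mr\le2^{|A|}p^3\sqrt M\log|A|$.
\end{IEEEproof}

\section{Proof of Theorem \ref{ThmInverse}}
\label{AppInverse}

\subsection{Cited Results and Notation}

The entropic Ruzsa distance is $d[X;Y]=H(X'-Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$. It is nonnegative and symmetric, and it satisfies the triangle inequality \cite{Tao10}\cite{GGMT1}. We use two further results.

\emph{Entropic polynomial Freiman--Ruzsa theorem} \cite{GGMT1}\cite{GGMT2}. For each $q$ there is a constant $C_q$ with the following property. For any $X,Y$ in a finite abelian group of exponent dividing $q$, some subgroup $V$ satisfies
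\begin{equation}
\max\{d[X;U_V],\,d[Y;U_V]\}\le C_q\,d[X;Y].
\label{PFR}
\end{equation}

\emph{Entropic Balog--Szemer\'edi--Gowers lemma} \cite[Appendix A]{GGMT1}. If $X,Y$ are jointly distributed in a finite abelian group and $Z=X+Y$, then
\begin{equation}
\E_z\,d[(X|Z=z);(Y|Z=z)]\le3I(X;Y)+2H(Z)-H(X)-H(Y).
\label{BSG}
\end{equation}

A \emph{source} on $G$ is a finitely valued pair $\sX=(X,T)$ with $X\in G$. We call $T$ its side information, and put
\[
H(\sX)=H(X|T),\qquad \Delta(\sX)=\log|G|-H(\sX).
\]
For $V\le G$, let $\sX/V=(X+V,T)$, a source on $G/V$. Let $\sX_V$ be the source on $V$ obtained by adding $X+V$ to the side information and subtracting a fixed representative of this coset from $X$. By the chain rule,
\begin{equation}
H(\sX)=H(\sX/V)+H(\sX_V),\quad \Delta(\sX)=\Delta(\sX/V)+\Delta(\sX_V),\quad
\Delta(\sX_V)=I(U_V;U_V+X|T).
\label{Chain}
\end{equation}
The sum of two sources is formed from independent copies, keeping the side information of both. Since conditioning reduces entropy,
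\begin{equation}
H\bigl((\sX+\sY)_V\bigr)\ge H(\sX_V+\sY_V)\ge H(\sX_V),
\label{Mono}
\end{equation}
and likewise for more summands. Write $\sX^-$ for the sum of two independent copies of $\sX$, and $\sX^{[m]}$ for the sum of $2^m$ independent copies.

Call $\sX$ \emph{light} if $H(\sX_V)\le\frac12\log|V|$ for all $V$. Call it \emph{heavy} if $H(\sX/V)\ge\frac12\log|G/V|$ for all $V$. Lightness passes from a sum to its summands, and is preserved by adding side information. Heaviness is preserved by taking quotients, adding an independent source, and removing side information.

If $W$ maximizes $H(\sX_W)-\frac12\log|W|$, then
\begin{equation}
\sX_W\text{ is heavy},\qquad \log|G/W|\le2\Delta(\sX),\qquad W\ne\{0\}\text{ if $\sX$ is not light}.
\label{Split}
\end{equation}
The first claim follows by comparing $W$ with its subgroups. Comparison with $G$ gives $H(\sX/W)\le\frac12\log|G/W|$, which implies the second. Comparison with a subgroup that violates lightness gives the third.

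\subsection{Growth of Entropy under Addition}

\begin{lemma}\label{LemWeak}
Let $\eta=1/(2C_q+2)$. If $\sX$ is light, then $H(\sX^-)\ge(1+\eta)H(\sX)$. If $\sX$ is heavy, then $\Delta(\sX^-)\le(1-\eta)\Delta(\sX)$.
\end{lemma}

\begin{IEEEproof}
Let $X_t$ have the law of $X$ given $T=t$. Put $\delta=H(\sX^-)-H(\sX)=\E_{t,t'}d[X_t;-X_{t'}]$. Choose $t'$ with $\E_td[X_t;-X_{t'}]\le\delta$. For some $t$ this distance is at most $\delta$, so (\ref{PFR}) gives $V$ with $d[-X_{t'};U_V]\le C_q\delta$. By the triangle inequality,
\[
H(\sX/V)+\Delta(\sX_V)=2\,\E_td[X_t;U_V]\le\delta/\eta .
\]
If $\sX$ is light, then $\Delta(\sX_V)\ge H(\sX_V)$, and the left side is at least $H(\sX)$. If $\sX$ is heavy, then $H(\sX/V)\ge\Delta(\sX/V)$, and the left side is at least $\Delta(\sX)$.
\end{IEEEproof}

For $q=2$, we also use the source $\sX^+=(X,(T,T',X+X'))$, where $(X',T')$ is an independent copy of $(X,T)$. The chain rule gives
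\begin{equation}
H(\sX^-)+H(\sX^+)=2H(\sX),\qquad\Delta(\sX^-)+\Delta(\sX^+)=2\Delta(\sX).
\label{Conserve}
\end{equation}
Strings of signs are applied from left to right. Write $\sX^{\langle k\rangle}$ for $k$ applications of $+$. This source is $X_1$ given $X_1+X_i$ and $T_i$ for all $i\le2^k$, where the $(X_i,T_i)$ are independent copies.

For four independent copies, write $\Sigma=X_1+X_2+X_3+X_4$ and $T=(T_1,\dots,T_4)$. Then
\begin{equation}
\sigma(\sX):=H(\sX^{-+})-H(\sX^{+-})=I(X_1+X_2;X_1+X_3\mid\Sigma,T)\ge0 .
\label{Slack}
\end{equation}

\begin{lemma}\label{LemKey}
Let $q=2$. For each $j$ there is a constant $\kappa_j$ such that every source $\sX$, with $\sY=\sX^{+-}$, satisfies
\[
H\bigl((\sY^+)^{[j]}\bigr)\le H(\sY^-)+\kappa_j\bigl(\sigma(\sX)+\sigma(\sY)\bigr).
\]
\end{lemma}

\begin{IEEEproof}
Apply (\ref{BSG}) to $X_1+X_2$ and $X_1+X_4$, conditionally on $(\Sigma,T)$, and average. Their sum is $X_2+X_4$. By symmetry of the four copies, the averaged right side is $3\sigma(\sX)$. The laws of $X_1+X_2$ given $(X_2+X_4,\Sigma,T)$ are exactly the conditional laws $Y_t$ of the source $\sY$. Applying (\ref{PFR}) to each of them gives subgroups $B_t$ with
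\[
\E_td[Y_t;U_{B_t}]\le3C_2\,\sigma(\sX).
\]
Let $\sB$ have the same side information as $\sY$, and be uniform on $B_t$ given $t$.

We claim that, for every fixed string $w$ of signs,
\begin{equation}
|H(\sY^w)-H(\sB^w)|\le O_w(\sigma(\sX)).
\label{Replace}
\end{equation}
For independent $Y,U,R$ and a homomorphism $\psi$,
\[
H(\psi(Y)+R)\le H(\psi(Y+U)+R)\le H(\psi(U)+R)+I(Y;Y+U),
\]
and $I(Y;Y+U)\le2d[Y;U]$. The same holds with $Y$ and $U$ exchanged. Now $H(\sY^w)$ is a difference of two joint entropies of linear forms in $2^{|w|}$ independent copies of $\sY$, conditioned on their side information. Replacing these copies one at a time proves (\ref{Replace}).

It remains to bound the entropies of $\sB$. Let $B_1,\dots,B_4$ be independent copies of the random subgroup $B_t$. On uniform subgroups, the operations $-$ and $+$ act as sum and intersection. Hence $\sigma(\sB)=\E\log|P/P'|$, where
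\[
P=(B_1+B_2)\cap(B_3+B_4)\ \supseteq\ P'=(B_1\cap B_3)+(B_2\cap B_4).
\]
Put $E=B_1\cap B_4$ and $F=B_2+B_3$. Since $E\subseteq P$ and $P'\subseteq F$, we have $|(E+F)/F|\le|P/P'|$. The subgroups $E$ and $F$ are independent. Thus adding $2^j$ independent copies of $E$ to $F$ increases the expected logarithmic size by at most $2^j\sigma(\sB)$. In particular,
\[
H\bigl((\sB^+)^{[j]}\bigr)\le H(\sB^-)+2^j\sigma(\sB).
\]
Applying (\ref{Replace}) to each term completes the proof.
\end{IEEEproof}

\begin{lemma}\label{LemRates}
For every $q$ there is $\lambda\in(0,1)$ for which there are constants $k$ and $C'$ such that the following hold in all finite abelian groups of exponent dividing $q$.

(a) If $\sX^{[k]}$ is light, then $H(\sX^-)\ge(2-\lambda)H(\sX)$.

(b) If $\sX$ is heavy, then $\Delta(\sX^{[m]})\le C'\lambda^m\log|G|$ for all $m\ge0$.

\noindent For $q=2$, every $\lambda\in(0,1)$ has this property.
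\end{lemma}

\begin{IEEEproof}
For general $q$, Lemma \ref{LemWeak} gives $\lambda=1-\eta$, $k=0$ and $C'=1$. Now let $q=2$. We treat two cases together.
\begin{itemize}
\item Case 1: $\mu=H$, $(\downarrow,\uparrow)=(+,-)$, and $\mathcal F_k=\{\sX:\sX^{[k]}\text{ is light}\}$.
\item Case 2: $\mu=\Delta$, $(\downarrow,\uparrow)=(-,+)$, and $\mathcal F_k=\{\sX:\sX^{\langle k\rangle}\text{ is heavy}\}$.
\end{itemize}
The classes $\mathcal F_k$ contain sources on all finite groups of exponent at most two.

If $\sX\in\mathcal F_k$ with $k\ge1$, then $\sX$, $\sX^\uparrow$ and $\sX^\downarrow$ belong to $\mathcal F_{k-1}$. For $\sX^\uparrow$ this is the definition, and for $\sX$ it follows from the closure properties of lightness and heaviness. For $\sX^\downarrow$ in Case 1, note that $(\sX^+)^{[k-1]}$ is $\sX^{[k-1]}$ with more side information. In Case 2, reveal the second summand of every copy of $\sX^-$ in $(\sX^-)^{\langle k-1\rangle}$. What remains is a known translate of the heavy source $\sX^{\langle k-1\rangle}$.

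Let $\rho_k$ be the least nonnegative constant with $\mu(\sX^\downarrow)\le\rho_k\mu(\sX)$ on $\mathcal F_k$. The sequence $\rho_k$ is nonincreasing, and $\rho_0\le1-\eta$ by Lemma \ref{LemWeak} and (\ref{Conserve}). We show that its limit $\rho$ is zero.

Suppose that $\rho>0$. Call a sequence of sources \emph{extremal} if its members lie in classes $\mathcal F_k$ with $k\to\infty$, have $\mu(\sX)>0$, and satisfy $\mu(\sX^\downarrow)/\mu(\sX)\to\rho$. Such a sequence exists. In both cases, (\ref{Slack}) reads $\sigma(\sX)=\mu(\sX^{\uparrow\downarrow})-\mu(\sX^{\downarrow\uparrow})$. With (\ref{Conserve}), this gives
\[
2\mu(\sX^\downarrow)+\sigma(\sX)=\mu(\sX^{\uparrow\downarrow})+\mu(\sX^{\downarrow\downarrow})
\le\rho_{k-1}\mu(\sX^\uparrow)+\rho_{k-1}\mu(\sX^\downarrow)=2\rho_{k-1}\mu(\sX).
\]
Along an extremal sequence, therefore, $\sigma(\sX)=o(\mu(\sX))$, and both terms of the inequality are tight up to $o(\mu(\sX))$. Since $\mu(\sX^\downarrow)\sim\rho\mu(\sX)$ and $\mu(\sX^\uparrow)\sim(2-\rho)\mu(\sX)$, the sequences $\sX^\downarrow$ and $\sX^\uparrow$ are again extremal. By induction, so is $\sX^w$ for every fixed string $w$.

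Divide the inequality of Lemma \ref{LemKey} by $\mu(\sY)$, after rewriting it in terms of $\Delta$ in Case 2, and take the limit. For every $j$, we obtain
\[
\rho(2-\rho)^j\le2-\rho\ \ \text{in Case 1},\qquad (2-\rho)\rho^j\ge\rho\ \ \text{in Case 2}.
\]
Both are false for large $j$, because $0<\rho<1$. Hence $\rho_k\to0$ in both cases. Case 1 proves (a).

For (b), choose $k$ with $\rho_k\le\lambda/2$ in Case 2. Let $\sX$ be heavy, and now put $\sY=\sX^{[m]}$. Apply (\ref{Split}) to $\sY^{\langle k\rangle}$. This gives $W$ such that $(\sY^{\langle k\rangle})_W$ is heavy and, by (\ref{Conserve}),
\[
\log|G/W|\le2\Delta(\sY^{\langle k\rangle})\le2^{k+1}\Delta(\sY).
\]
The sources $(\sY^{\langle k\rangle})_W$ and $(\sY_W)^{\langle k\rangle}$ have equivalent side information: all sums $Y_1+Y_i$, all cosets $Y_i+W$, and the original side information. Thus $\sY_W\in\mathcal F_k$. Also $\sX/W$ is heavy, so Lemma \ref{LemWeak} can be iterated on $G/W$. By (\ref{Chain}) and (\ref{Mono}),
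\begin{align*}
\Delta(\sY^-)&\le\Delta(\sY^-/W)+\Delta\bigl((\sY_W)^-\bigr)\\
&\le(1-\eta)^m\log|G/W|+\rho_k\Delta(\sY_W)
\le\bigl[2^{k+1}(1-\eta)^m+\lambda/2\bigr]\Delta(\sY).
\end{align*}
The bracket is at most $\lambda$ for all $m\ge m_0$, where $m_0$ depends only on $\lambda$. This proves (b) with $C'=\lambda^{-m_0}$.
\end{IEEEproof}

\subsection{Choice of the Subgroup}

Fix $\lambda,k,C'$ as in Lemma \ref{LemRates}. By adding constant sources, we may assume that $L=2^\ell$ with $\ell\ge1$. This changes the average in (\ref{Inverse}) by a factor of at most two. Let $\sX_i=(X_i,T_i)$ and $\sS=\sum_i\sX_i$. For an integer $m\ge1$ to be chosen, put $\theta=3C'\lambda^m$.

Let $V$ minimize $\Delta(\sS_V)-\theta\log|V|$. Comparison with the trivial subgroup gives
\begin{equation}
\Delta(\sS_V)\le\theta\log|G| .
\label{Second}
\end{equation}
From now on, replace $G$ and all sources by their quotients modulo $V$. Comparison with the subgroups containing $V$, together with (\ref{Chain}), shows that in the quotient
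\begin{equation}
\Delta(\sS_W)\ge\theta\log|W|\quad\text{for every subgroup }W .
\label{NoSat}
\end{equation}

Take any partition of $\{1,\dots,L\}$ into an even number $b\ge4^{k+m}$ of blocks. Let $\sY$ be the sum of the sources in a uniformly chosen block, with the identity of the block included in the side information. We claim that $\sY^{[k]}$ is light.

Otherwise, (\ref{Split}) gives $W\ne\{0\}$ such that $(\sY^{[k]})_W$ is heavy. By (\ref{Mono}) and Lemma \ref{LemRates}(b),
\[
\Delta\bigl((\sY^{[k+m]})_W\bigr)\le C'\lambda^m\log|W|=\tfrac13\theta\log|W| .
\]
The left side is the average of a nonnegative quantity over $2^{k+m}$ independently chosen blocks. These blocks are distinct with probability at least $1/2$. When they are distinct, their sum has the law of a partial sum of $\sS$. The quantity is then at least $\theta\log|W|$, by (\ref{Mono}) and (\ref{NoSat}). Its average is thus at least $\frac12\theta\log|W|$, a contradiction.

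Lemma \ref{LemRates}(a) now gives $H(\sY^-)\ge(2-\lambda)H(\sY)$. In $H(\sY^-)$, the event that the same block is chosen twice contributes at most $2H(\sY)/b$. The average entropy of the sum of two distinct blocks is therefore at least
\[
(2-\lambda-2/b)H(\sY)\ge(2-\lambda)(1-2/b)H(\sY).
\]
Averaging over perfect matchings of the blocks, we find a partition into $b/2$ blocks whose average entropy is at least this large.

Start from singletons and merge in this way while $b\ge4^{k+m}$. The average entropy never exceeds $\log|G|$, and $\prod_{j\ge1}(1-2^{-j})>1/4$. In terms of the original sources, we conclude that
\begin{equation}
\frac1L\sum_{i=1}^LH(\sX_i/V)\le4(2-\lambda)^{2k+2m-\ell}\log|G| .
\label{First}
\end{equation}
This bound holds trivially if $\ell<2k+2m$.

Take $m=\lceil\epsilon\ell\rceil$ with $0<\epsilon<1/2$. By (\ref{Chain}), (\ref{Second}) and (\ref{First}), inequality (\ref{Inverse}) holds with
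\[
c=\min\{(1-2\epsilon)\log_2(2-\lambda),\ \epsilon\log_2(1/\lambda)\}>0 .
\]
For $q=2$, choosing first $\epsilon$ and then $\lambda$ small makes $c$ arbitrarily close to one. \hfill$\blacksquare$

\end{document}
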